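# Fourier preconditioners with universal spectral bounds for multilevel Toeplitz matrices, with application to image deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a preconditioner for the Tikhonov equations of space invariant deblurring on a $d$-dimensional cube of $N$ pixels, when the scene outside the cube is unknown. For every point spread function supported in a cube of side $m$, the preconditioned matrix has a condition number bounded in terms of $d$ alone. No symmetry is required, and nothing is assumed about the zeros of the transfer function. This yields a nonstationary iterative regularization method of optimal order under all Hölder source conditions. Its total cost in exact arithmetic is $N+m^{2d}$, up to logarithmic factors in $N$ and the noise level. The results extend to untruncated Gaussian and atmospheric blur, with $m$ an effective width. For summable point spread functions of any size, stationary Gaussian scenes and white noise, we obtain at nearly linear cost the accuracy of the best estimator that ignores a frame of fixed relative width, up to a factor $1+\varepsilon$.

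## 1 Introduction

We are concerned with the cost of regularizing the deblurring equation

$$Tx=y,\qquad Tx=(k*x)|_\Omega, \tag{1.1}$$

where $k$ is a point spread function (PSF), $x\in\ell^2(\mathbb Z^d)$ is the scene, and $\Omega=\{1,\dots,n\}^d$ is the field of view, with $N=n^d$ pixels. No boundary condition is imposed on $x$; compare [1, 5].

Nonstationary iterated Tikhonov regularization attains the optimal order of accuracy in logarithmically many steps [13], but each step requires a solve with $TT^*+\alpha I$. Donatelli and Hanke [9] proposed to replace the blurring matrix in these solves by an approximation $C$ that can be handled with the FFT. Their analysis assumes that

$$\|(C-T)z\|\le\rho\|Tz\|\quad\text{for all } z,\qquad \rho<1/2, \tag{1.2}$$

and they left open whether this is valid in deblurring. Behind (1.2) lies a more basic question: can Fourier techniques provide a cheap and spectrally equivalent substitute for the Tikhonov equations, whatever the PSF and the regularization parameter?

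Circulant approximations remain the standard tool [4, 5, 10]. However, $TT^*+\alpha I$ is a multilevel Toeplitz matrix, and for these matrices preconditioners from the usual trigonometric algebras can in general provide neither a proper cluster [20] nor spectral equivalence [18]. The multigrid theory in [2] concerns a fixed polynomial symbol with isolated zeros. In contrast, the transfer functions of motion and out-of-focus blur vanish on curves, whose number grows with the size of the PSF.

As to direct methods, superfast Tikhonov solvers exist for $d=1$ [23], whereas superfast multilevel solvers are a recognized challenge [15]. For $d=2$ and bandwidth $m$, nested dissection [12] takes $O(N^{3/2}m^3)$ operations. The note [14] states a count of $O(N\log^2N)$ for banded two-level systems, in which the dependence on the bandwidth is not displayed.

Here we give a positive answer that is uniform in the PSF. Normalize the transfer function by $|\hat k|\le1$, and let $0<\alpha\le1$. For every PSF supported in a cube of side $m$ we construct a matrix $B$ with

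$$c_d\,(TT^*+\alpha I)^{-1}\le B\le C_d\,(TT^*+\alpha I)^{-1}, \tag{1.3}$$

where $c_d,C_d>0$ depend only on $d$. A product with $B$ costs $N+m^{2d}$ operations, up to a power of $\log(2n/\alpha)$. Regularization of optimal order is therefore possible at nearly linear cost for every PSF with $m\le\sqrt n$. In fact, finite support enters only through a weaker notion of width, which also covers Gaussian and atmospheric blur. To our knowledge, no earlier fast preconditioner has bounds that are independent of the symbol, its bandwidth, $n$ and $\alpha$.

The construction rests on two results. First, for any symbol that is bounded above and away from zero, a sum of tapered FFT filters lies between the inverses of two nested Toeplitz sections, up to an arbitrarily small error. Second, a suitable distance to the boundary of $\Omega$ is an accretive operator in the energy inner product. This allows us to split $\Omega$ stably into layers to which the first result applies.

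Several of our tools are classical. These are subspace correction [24], tight Gabor frames [7], Chebyshev windows [8], and square function estimates derived from a holomorphic functional calculus [17]. Multiple tapers go back to Thomson [22], and local polynomial models of spectral leakage are used in system identification [19].

We do not prove (1.2) for circulant matrices, nor do we treat the square matrices that arise from artificial boundary conditions. Unlike the method of [9], ours uses $T^*$. All operation counts refer to exact arithmetic. The constants and the powers of the logarithm are large, so these are complexity results, and we make no claim about practical running times.

Section 2 introduces the multitaper preconditioner, and Section 3 establishes (1.3). In Section 4 we formulate and analyze the resulting regularization method. Section 5 discusses three classes of PSFs, and Section 6 summarizes the results.

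## 2 A multitaper preconditioner

We write $\hat u(\theta)=\sum_p u(p)e^{ip\cdot\theta}$, and regard $\ell^2(Q)$ for $Q\subset\mathbb Z^d$ as a subspace of the complex space $\ell^2(\mathbb Z^d)$. Throughout, $A$ is a convolution operator on $\ell^2(\mathbb Z^d)$ with kernel $a$ and symbol $f=\hat a$, where

$$\alpha\le f\le2,\qquad 0<\alpha\le1. \tag{2.1}$$

Its compression to $\ell^2(\Omega)$ is a multilevel Toeplitz matrix $A_\Omega$, whose entries are assumed to be given. We set $\langle u,v\rangle_A=\langle Au,v\rangle$, with associated norm $\|\cdot\|_A$. Constants in $O(\cdot)$ depend only on $d$.

For a finite dimensional subspace $V$, let $A_V^{-1}r\in V$ be the Galerkin solution of $Au=r$. Then

$$\langle A_V^{-1}r,r\rangle=\max_{u\in V}\big(2\operatorname{Re}\langle r,u\rangle-\|u\|_A^2\big), \tag{2.2}$$

and the maximum is attained at $u=A_V^{-1}r$. For $V=\ell^2(Q)$ we write $A_Q^{-1}$. This is the inverse of the corresponding section of $A$, padded with zeros.

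Three observations motivate our construction.

- A bank of convolution filters commutes with $A$. If the bank is tight, it splits a vector into frequency bands without changing the total energy, however irregular $f$ may be.
- In a narrow band, a vector of bounded support is essentially a plane wave times a polynomial of low degree. Each band thus leads to a small Galerkin problem. The optimal circulant preconditioner [6] also solves Galerkin problems, but each one involves only a single plane wave.
- Filtering enlarges the support. We therefore need a margin in each direction in which we filter.

Let $Q=Q_1\times\dots\times Q_d$, where each $Q_i$ is a nonempty union of at most two intervals of integers. Given margins $b=(b_1,\dots,b_d)\in\mathbb N_0^d$, put

$$W=\prod_i\{-b_i,\dots,b_i\},\qquad Q'=Q+W,\qquad Q''=Q'+W,$$

and assume that $Q''\subset\Omega$. Denote the factors of these sets by $Q_i'$ and $Q_i''$, and let $\ell_i=|Q_i''|$. Fix a tolerance $0<\varepsilon\le1$, and set $\eta=\varepsilon\alpha^2/(8N)$.

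If $b_i>0$, we use the Chebyshev polynomial of degree $s_i$ to define

$$\pi_i(t)=\frac{\mathsf T_{s_i}\big(1+2(b_i^2-t^2)/\ell_i^2\big)}{\mathsf T_{s_i}\big(1+2b_i^2/\ell_i^2\big)},\qquad s_i=\Big\lceil\frac{\ell_i}{b_i}\log\frac2\eta\Big\rceil .$$

For $0\le\beta\le1$ we have $\mathsf T_s(1+2\beta^2)\ge\frac12(1+2\beta)^s\ge\frac12e^{\beta s}$. Hence

$$\pi_i(0)=1,\qquad |\pi_i(t)|\le1\ \text{ for }|t|\le b_i,\qquad |\pi_i(t)|\le\eta\ \text{ for } b_i\le|t|\le\ell_i . \tag{2.3}$$

Let $V_i$ consist of the functions on $Q_i'$ that are polynomials of degree at most $2s_i$ on each maximal interval of $Q_i'$. If $b_i=0$, let instead $\pi_i$ be the indicator function of $\{0\}$, and $V_i=\ell^2(Q_i)$. We put

$$V=V_1\otimes\dots\otimes V_d,\qquad g(p)=1_W(p)\prod_i\pi_i(p_i),\qquad \kappa=|W|^{1/2}\|g\|.$$

Let $G$ be the convolution with $g/\kappa$, let $E_\theta$ be the multiplication by $e^{ip\cdot\theta}$, and set $G_\theta=E_\theta GE_\theta^*$. The frequency $\theta$ ranges over the $|W|$ points with coordinates $2\pi j_i/(2b_i+1)$, $|j_i|\le b_i$. The multitaper preconditioner is

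$$B_{Q,b}=\sum_\theta G_\theta^*\,A_{E_\theta V}^{-1}\,G_\theta . \tag{2.4}$$

It is positive semidefinite, and its range lies in $\ell^2(Q'')$.

**Proposition 1** *For every measurable symbol satisfying (2.1),*

$$A_Q^{-1}-\varepsilon I\ \le\ B_{Q,b}\ \le\ A_{Q''}^{-1}. \tag{2.5}$$

*Proof:* The kernel of $G_\theta^*G_\theta$ is the autocorrelation of $g$, multiplied by $\kappa^{-2}e^{ip\cdot\theta}$. It is supported where $|p_i|\le2b_i$ for all $i$, and on this set $\sum_\theta e^{ip\cdot\theta}$ vanishes unless $p=0$. Thus $\sum_\theta G_\theta^*G_\theta=I$. Since every $G_\theta$ commutes with $A^{1/2}$, it follows that

$$\sum_\theta\|G_\theta u\|_A^2=\|u\|_A^2,\qquad \Big\|\sum_\theta G_\theta^*v_\theta\Big\|_A^2\le\sum_\theta\|v_\theta\|_A^2 . \tag{2.6}$$

By (2.2), $\langle B_{Q,b}r,r\rangle$ is the maximum of

$$\mathcal J(v)=\sum_\theta\big(2\operatorname{Re}\langle G_\theta r,v_\theta\rangle-\|v_\theta\|_A^2\big)$$

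over all families $v_\theta\in E_\theta V$. For any such family, $u=\sum_\theta G_\theta^*v_\theta$ belongs to $\ell^2(Q'')$, and (2.6) gives $\mathcal J(v)\le2\operatorname{Re}\langle r,u\rangle-\|u\|_A^2$. This proves the upper bound.

For the lower bound, define a matrix $\Pi$ with rows $p\in Q'$ and columns $q\in Q$ as follows. Its entry is $\prod_i\pi_i(p_i-q_i)$ if, for every $i$, the numbers $p_i$ and $q_i$ lie in the same maximal interval of $Q_i'$. Otherwise the entry is zero. The range of $\Pi$ lies in $V$. If $p-q\in W$, the entry equals $g(p-q)$, and all other entries have modulus at most $\eta$ by (2.3). Consequently,

$$\|\Pi u-g*u\|\le\eta N\|u\|,\qquad u\in\ell^2(Q).$$

Now take $u=A_Q^{-1}r$, so that $\|u\|\le\|r\|/\alpha$ and $\|r-Au\|\le3\|r\|/\alpha$. Put

$$v_\theta=\kappa^{-1}E_\theta\Pi E_\theta^*u\in E_\theta V,\qquad e_\theta=v_\theta-G_\theta u.$$

As $\kappa^2\ge|W|$, we have $\sum_\theta\|e_\theta\|^2\le(\eta N\|r\|/\alpha)^2$. Therefore

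$$\begin{aligned}
\mathcal J(v)&=\langle A_Q^{-1}r,r\rangle+2\operatorname{Re}\sum_\theta\langle G_\theta(r-Au),e_\theta\rangle-\sum_\theta\|e_\theta\|_A^2\\
&\ge\langle A_Q^{-1}r,r\rangle-\big(6\eta N+2\eta^2N^2\big)\alpha^{-2}\|r\|^2\\
&\ge\langle A_Q^{-1}r,r\rangle-\varepsilon\|r\|^2 .
\end{aligned}$$

$\square$

**Proposition 2** *Let $S=\prod_{b_i>0}(2s_i+1)$ and $h=\prod_{b_i=0}|Q_i|$, empty products being one. Then $B_{Q,b}r$ can be computed in $O(S^3h\,|Q''|\log2n)$ operations, including all preparations.*

*Proof:* Write $p=(t,q)$, where $t$ collects the coordinates with $b_i>0$ and $q$ takes $h$ values. The operators $G$ and $E_\theta$ act only on $t$. The space $V$ has a basis $\varphi_\nu\otimes1_q$, with at most $S$ real piecewise monomials $\varphi_\nu$. The right-hand sides and the matrix entries of the Galerkin systems in (2.4) are

$$\sum_t r(t,q)\,(G^*\varphi_\nu)(t)\,e^{-it\cdot\theta}\qquad\text{and}\qquad\sum_t a(t,q-q')\,c_{\nu\nu'}(t)\,e^{-it\cdot\theta},$$

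where $c_{\nu\nu'}(t)=\sum_{t'}\varphi_\nu(t+t')\varphi_{\nu'}(t')$.

The tapers $G^*\varphi_\nu$ and the correlations $c_{\nu\nu'}$ are computed by FFT. Each of the two sums is then obtained for all $\theta$ at once, by adding the terms whose indices $t_i$ agree modulo $2b_i+1$ and applying an FFT of size $|W|$. In total this takes $O(S^2|Q''|\log2n)$ operations. The final summation in (2.4) is the adjoint of the computation of the right-hand sides and is no more expensive.

Each Galerkin matrix is positive definite and consists of at most $S^2$ multilevel Toeplitz blocks of order $h$. A product with it costs $O(S^2h\log2n)$ operations, and the conjugate gradient method terminates after at most $Sh$ steps. There are $|W|\le|Q''|/h$ such systems, which gives the assertion. $\square$

If the Galerkin systems are solved by Cholesky factorization, the same count holds with $h^2$ in place of $h$.

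## 3 Spectral equivalence on the full field of view

We now cover $\Omega$ by layers parallel to its faces. A layer at some distance from a face has room for a margin proportional to that distance. Only the outermost layers have no margin, and their thickness is determined by the following quantity.

Denote the Poisson average in the direction of the $i$th unit vector $\mathbf e_i$ by

$$(P_s^i\phi)(\theta)=\frac1\pi\int_{\mathbb R}\phi(\theta+t\mathbf e_i)\,\frac{s}{s^2+t^2}\,dt,\qquad s>0 .$$

For periodic $\phi$ this is the Poisson integral of the unit disk at radius $e^{-s}$. We say that a continuous symbol $f$ has *width at most* $m$ if

$$\log f\le P_s^i\log f+ms\qquad\text{for all } s>0,\ i=1,\dots,d. \tag{3.1}$$

As shown in Section 5, every positive trigonometric polynomial of degree at most $m$ in each variable satisfies (3.1). In this section we assume (2.1) and (3.1), with an integer $m\ge1$.

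For $1\le t\le n$, let $\Delta(t)=\min\{t,n+1-t\}$ and

$$w(t)=\Big(\frac1{t+m}+\frac1{n+1-t+m}\Big)^{-1}=\frac{(t+m)(n+1-t+m)}{n+1+2m}.$$

This function is concave, has Lipschitz constant at most one, and satisfies

$$\Delta(t)/2\le w(t)\le\Delta(t)+m. \tag{3.2}$$

Let $Y_i$ be the multiplication by $w(p_i)$ on $\ell^2(\Omega)$.

**Proposition 3** *If $\phi$ is bounded and holomorphic in the right half plane, then*

$$\|\phi(Y_i)u\|_A\le\sup_{\operatorname{Re}z>0}|\phi(z)|\ \|u\|_A,\qquad u\in\ell^2(\Omega).$$

*Proof:* Let $X$ be the multiplication by $p_i-1$, and fix all frequencies except $\theta_i$. Then $|\hat u(\theta)|=|U(e^{i\theta_i})|$ for a polynomial $U$, and the transform of $e^{-sX}u$ has modulus $|U(e^{-s+i\theta_i})|$. By (3.1), the subharmonicity of $\log|U|$, and Jensen's inequality,

$$f(\theta)\,|U(e^{-s+i\theta_i})|^2\le e^{ms}\exp\big(P_s^i\log(f|\hat u|^2)\big)(\theta)\le e^{ms}P_s^i(f|\hat u|^2)(\theta).$$

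Integration over $\theta$ gives $\|e^{-sX}u\|_A^2\le e^{ms}\|u\|_A^2$. Differentiating at $s=0$, we find

$$\operatorname{Re}\langle Xu,u\rangle_A\ge-\tfrac m2\|u\|_A^2 .$$

The Poisson kernel is even, so the same inequality holds for the multiplication by $n-p_i$.

The multiplications by $p_i+m$ and by $n+1-p_i+m$ are therefore accretive for $\langle\cdot,\cdot\rangle_A$; that is, their quadratic forms have nonnegative real part. Sums and inverses of accretive operators are accretive, and hence so is $Y_i$. Thus $(Y_i-I)(Y_i+I)^{-1}$ is a contraction for $\|\cdot\|_A$, and its eigenvalues lie in $(-1,1)$.

Von Neumann's inequality [21] states that $\|\psi(Z)\|\le\sup_{|z|<1}|\psi(z)|$ for a Hilbert space contraction $Z$ with spectrum in the open unit disk and a bounded holomorphic function $\psi$. Applying it to $\psi(z)=\phi((1+z)/(1-z))$ completes the proof. $\square$

We can now specify the preconditioner.

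**Algorithm I** *Set $\lambda=\lceil\log(100^{d+1}N/\alpha)\rceil$. Let $\omega_j=4m\lambda^{2j}$ for $j\ge0$, and $\omega_j=0$ for $j<0$. Let $J$ be the smallest index with $\omega_J\ge n+m$, and define*

$$I_j=\{t\in\{1,\dots,n\}:\ \omega_{j-1}<w(t)\le\omega_{j+1}\},\qquad\beta_j=\omega_{j-1}/4,\qquad 0\le j\le J.$$

*For $\mathbf j\in\{0,\dots,J\}^d$, put $Q_{\mathbf j}=I_{j_1}\times\dots\times I_{j_d}$ and $b_{\mathbf j}=(\beta_{j_1},\dots,\beta_{j_d})$. Given $r\in\ell^2(\Omega)$, return*

$$Br=\sum_{\mathbf j}B_{Q_{\mathbf j},b_{\mathbf j}}\,r, \tag{3.3}$$

*where empty sets are omitted and the tolerance is $\varepsilon=(64\cdot81^{2d}N)^{-1}$.*

We check that this is well defined. The margins are integers, with $\beta_0=0$. By concavity, each $I_j$ consists of at most two intervals. For $j\ge1$ and $t\in I_j$, inequality (3.2) gives

$$\Delta(t)>\omega_{j-1}-m\ge3\beta_j. \tag{3.4}$$

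Hence $I_j''=I_j+\{-2\beta_j,\dots,2\beta_j\}$ lies in $\{1,\dots,n\}$, as required.

The Lipschitz bound for $w$ also shows that

$$\omega_{j-2}<w(t)\le\omega_{j+2},\qquad t\in I_j'',\quad 0\le j\le J. \tag{3.5}$$

Finally, $J\le\lceil\log_4n\rceil\le n-1$, so there are at most $N$ indices $\mathbf j$.

**Proposition 4** *There are diagonal matrices $\Phi_{\mathbf j}$ and $\Psi_{\mathbf j}$ on $\ell^2(\Omega)$ with $\sum_{\mathbf j}\Phi_{\mathbf j}=I$ such that, for all $u,v_{\mathbf j}\in\ell^2(\Omega)$,*

$$\sum_{\mathbf j}\|\Phi_{\mathbf j}u\|_A^2\le81^{2d}\|u\|_A^2,\qquad\Big\|\sum_{\mathbf j}\Psi_{\mathbf j}v_{\mathbf j}\Big\|_A^2\le405^{2d}\sum_{\mathbf j}\|v_{\mathbf j}\|_A^2 . \tag{3.6}$$

*The entries of $\Phi_{\mathbf j}$ outside $Q_{\mathbf j}$, and those of $I-\Psi_{\mathbf j}$ inside $Q_{\mathbf j}''$, have modulus at most $\alpha/(100N)$.*

*Proof:* We first construct a holomorphic substitute for a step function. The Laurent coefficients $\gamma_j$ of

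$$F(z)=(z+2+1/z)\,e^{z+1/z}$$

are nonnegative, satisfy $\gamma_j=\gamma_{-j}$, and sum to $4e^2$. Thus the entire function $\Gamma(z)=\gamma_0/2+\sum_{j\ge1}\gamma_jz^j$ satisfies $\Gamma(z)+\Gamma(1/z)=F(z)$, and $|\Gamma(z)|\le2e^2<15$ for $|z|\le1$. In the right half plane we have $|F(z)|\ge|z|e^{\operatorname{Re}z}$.

Therefore $\chi(z)=\Gamma(1/z)/F(z)$ is holomorphic there, $\chi(z)+\chi(1/z)=1$, and

$$\begin{aligned}
|\chi(z)|&\le15\,|z|^{-1}e^{-\operatorname{Re}z}&&\text{for }|z|\ge1,\\
|1-\chi(z)|&\le15\,|z|\,e^{-\operatorname{Re}(1/z)}&&\text{for }|z|\le1 .
\end{aligned} \tag{3.7}$$

Set $\sigma_j(z)=\chi(\lambda z/\omega_j)$ for $1\le j\le J$. Set $\sigma_j=0$ for $j\le0$, and $\sigma_j=1$ for $j>J$. Define

$$\phi_j=\sigma_{j+1}-\sigma_j,\qquad\psi_j=\sigma_{j+3}-\sigma_{j-2}=\phi_{j-2}+\dots+\phi_{j+2},$$

and

$$\Phi_{\mathbf j}=\prod_i\phi_{j_i}(Y_i),\qquad\Psi_{\mathbf j}=\prod_i\psi_{j_i}(Y_i).$$

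Since $\phi_0+\dots+\phi_J=1$, the matrices $\Phi_{\mathbf j}$ sum to $I$.

Fix $z$ in the right half plane. By (3.7), for $1\le j\le J$ the value $\sigma_j(z)$ differs from the indicator of the condition $\lambda|z|<\omega_j$ by at most

$$15\min\{\lambda|z|/\omega_j,\ \omega_j/(\lambda|z|)\}.$$

These errors form two geometric series with ratio at most $1/4$, so their sum is at most $40$. The indicators are nondecreasing in $j$. It follows that

$$\sum_j|\phi_j(z)|\le1+2\cdot40=81,\qquad\sum_j|\psi_j(z)|\le405 .$$

By Proposition 3, the operator $\sum_j\pm\phi_j(Y_i)$ has $A$-norm at most $81$ for every choice of signs. Averaging over the signs gives

$$\sum_j\|\phi_j(Y_i)u\|_A^2\le81^2\|u\|_A^2.$$

The same argument applies to the $A$-adjoints of the $\psi_j(Y_i)$, with the constant $405$. By duality it yields $\|\sum_j\psi_j(Y_i)v_j\|_A^2\le405^2\sum_j\|v_j\|_A^2$. Using these two inequalities in one coordinate after another proves (3.6).

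It remains to bound the entries. Put $\epsilon_0=15e^{-\lambda}$, and recall that $0<w(t)\le\omega_J$. For every integer $j$, (3.7) and the definition of $\sigma_j$ give

$$|1-\sigma_j(w(t))|\le\epsilon_0\ \text{ if }w(t)\le\omega_{j-1},\qquad|\sigma_j(w(t))|\le\epsilon_0\ \text{ if }w(t)>\omega_j .$$

Hence $|\phi_j(w(t))|\le2\epsilon_0$ outside $I_j$. By (3.5), also $|1-\psi_j(w(t))|\le2\epsilon_0$ on $I_j''$. The entries in question are thus bounded by $2\cdot81^{d-1}\epsilon_0$ and by $(1+2\epsilon_0)^d-1\le3^d\epsilon_0$, respectively. By the choice of $\lambda$, both numbers are at most $\alpha/(100N)$. $\square$

This brings us to the main result.

**Theorem 5** *Let $f$ be continuous, satisfy (2.1), and have width at most $m$. Then the matrix $B$ of Algorithm I satisfies*

$$c_d\,A_\Omega^{-1}\le B\le C_d\,A_\Omega^{-1},\qquad c_d=\frac1{32\cdot81^{2d}},\quad C_d=4\cdot405^{2d}. \tag{3.8}$$

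*With $L=\log(2n/\alpha)$, the algorithm takes $O\big((N+m^{2d})L^{15d+1}\big)$ operations, including all preparations.*

*Proof:* Let $r\in\ell^2(\Omega)$ be nonzero, $u=A_\Omega^{-1}r$, and $\xi=\|u\|_A$. Then

$$\langle r,u\rangle=\xi^2,\qquad \|r\|\le\sqrt2\,\xi,\qquad \|u\|\le\xi/\sqrt\alpha.$$

For the lower bound, put $u_{\mathbf j}=1_{Q_{\mathbf j}}\Phi_{\mathbf j}u$. Proposition 4 gives $\sum_{\mathbf j}\|u_{\mathbf j}-\Phi_{\mathbf j}u\|\le\xi/100$, and consequently

$$\Big|\sum_{\mathbf j}\langle r,u_{\mathbf j}\rangle\Big|\ge\frac{\xi^2}2,\qquad\sum_{\mathbf j}\|u_{\mathbf j}\|_A^2\le4\cdot81^{2d}\xi^2 .$$

Since $\langle r,u_{\mathbf j}\rangle=\langle A_{Q_{\mathbf j}}^{-1}r,u_{\mathbf j}\rangle_A$, the Cauchy–Schwarz inequality yields

$$\sum_{\mathbf j}\langle A_{Q_{\mathbf j}}^{-1}r,r\rangle\ge\frac{\xi^2}{16\cdot81^{2d}}=2c_d\xi^2 .$$

By Proposition 1, $\langle Br,r\rangle\ge2c_d\xi^2-N\varepsilon\|r\|^2\ge c_d\xi^2$.

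For the upper bound, let $v_{\mathbf j}=A_{Q_{\mathbf j}''}^{-1}r$ and $\zeta^2=\sum_{\mathbf j}\|v_{\mathbf j}\|_A^2$. Proposition 1 gives $\langle Br,r\rangle\le\zeta^2$. Proposition 4 and (2.1) give

$$\Big\|\sum_{\mathbf j}v_{\mathbf j}\Big\|_A\le405^d\zeta+\sum_{\mathbf j}\|(I-\Psi_{\mathbf j})v_{\mathbf j}\|_A\le405^d\zeta+\frac{\sqrt2}{100}\zeta\le\sqrt{C_d}\,\zeta .$$

Thus $\zeta^2=\langle u,\sum_{\mathbf j}v_{\mathbf j}\rangle_A\le\sqrt{C_d}\,\xi\zeta$, which completes the proof of (3.8).

We finally count the operations. By (3.2), $|I_j|\le4\omega_{j+1}$. Hence

$$|I_0|\le16m\lambda^2,\qquad|I_j''|\le|I_j|+8\beta_j\le17\lambda^4\beta_j\quad(j\ge1).$$

Each point belongs to at most two of the sets $I_j$. The margins of the nonempty sets grow geometrically and are less than $n/3$ by (3.4). It follows that $\sum_{j\ge1}|I_j''|\le6n$.

Both $\lambda$ and $\log(2/\eta)$ are $O(L)$, so all degrees $s_i$ are $O(L^5)$. If exactly $e$ components of $\mathbf j$ vanish, then Proposition 2 applies with

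$$S=O(L^{5(d-e)}),\qquad h=O((mL^2)^e).$$

The sizes $|Q_{\mathbf j}''|$ of all such terms sum to $O((mL^2)^en^{d-e})$. Together these terms therefore cost

$$O\big(L^{15(d-e)+1}(mL^2)^{2e}n^{d-e}\big)$$

operations. Since $m^{2e}n^{d-e}\le N+m^{2d}$, summation over $e=0,\dots,d$ proves the claim. $\square$

If the local systems are solved by Cholesky factorization, the count holds with $m^{3d}$ in place of $m^{2d}$.

**Corollary 6** *Under the assumptions of Theorem 5, and for $0<\epsilon\le1/2$, the system $A_\Omega u=r$ can be solved with relative error $\epsilon$ in the energy norm in*

$$O\big((N+m^{2d})L^{15d+1}\log(1/\epsilon)\big)$$

*operations.*

*Proof:* Start from $u=0$ and repeat the update $u\leftarrow u+C_d^{-1}B(r-A_\Omega u)$. The error propagation matrix is self-adjoint in the energy inner product, with spectrum in $[0,1-c_d/C_d]$. A product with $A_\Omega$ costs $O(N\log2n)$ operations. $\square$

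## 4 Image deblurring

We return to (1.1), with $k\in\ell^1(\mathbb Z^d)$ and $|\hat k|\le1$, so that $\|T\|\le1$. Then

$$TT^*+\alpha I=A_\Omega\qquad\text{for}\qquad f=|\hat k|^2+\alpha . \tag{4.1}$$

We assume that the values of $k$ and of its autocorrelation are available for $|p_i|<n$. For a finitely supported PSF the latter are computed by FFT.

Let $x^\dagger$ be the solution of (1.1) of minimal norm, and let the data satisfy $\|y^\delta-y\|\le\delta$.

**Algorithm II** *Set $x_0=0$, $r_0=y^\delta$ and $\alpha_l=2^{-l}$. While $\|r_l\|>3\delta$, use Corollary 6 to compute $u_l$ with*

$$\|u_l-(TT^*+\alpha_lI)^{-1}r_l\|\le\alpha_l\delta/2, \tag{4.2a}$$

*and update*

$$x_{l+1}=x_l+T^*u_l,\qquad r_{l+1}=r_l-TT^*u_l. \tag{4.2b}$$

Only $r_l$ and the sum of the $u_l$ need to be stored. One final convolution gives the restored image on $\Omega$.

**Theorem 7** *Let $0<\delta\le\|x^\dagger\|$. Assume that in every step an integer bound for the width of $|\hat k|^2+\alpha_l$ is supplied, and that these bounds lie between $1$ and $m$. Then Algorithm II stops after $l_\delta\le3+2\log_2(\|x^\dagger\|/\delta)$ steps, and its total cost is*

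$$O\Big((N+m^{2d})\,\log^{15d+3}\big(2n\|x^\dagger\|/\delta\big)\Big). \tag{4.3}$$

*If $x^\dagger=(T^*T)^\mu v$ for some $\mu>0$, then*

$$\|x^\dagger-x_{l_\delta}\|\le c(\mu)\,\|v\|^{1/(2\mu+1)}\,\delta^{2\mu/(2\mu+1)}, \tag{4.4}$$

*where $c(\mu)$ depends only on $\mu$.*

*Proof:* The error analysis follows the familiar one for exact solves [11, 13]. Let $\tilde x_l$ be the iterates obtained with exact solves. Then

$$x_{l+1}-\tilde x_{l+1}=\alpha_l(T^*T+\alpha_lI)^{-1}(x_l-\tilde x_l)+T^*\big(u_l-(TT^*+\alpha_lI)^{-1}r_l\big).$$

Hence (4.2a) gives $\|x_l-\tilde x_l\|\le\delta$ for all $l$.

Put $R_l(t)=\prod_{i<l}\alpha_i/(\alpha_i+t)$ and $F_l(t)=(1-R_l(t))/t$. Then

$$\tilde x_l=F_l(T^*T)T^*y^\delta,\qquad y^\delta-T\tilde x_l=R_l(TT^*)y^\delta .$$

We have $0\le R_l\le1$ and $F_l\le\sum_{i<l}\alpha_i^{-1}\le\alpha_l^{-1}$, so that $tF_l(t)^2\le\alpha_l^{-1}$. It follows that

$$\|r_l-R_l(TT^*)y\|\le2\delta,\qquad\|x^\dagger-x_l\|\le\|R_l(T^*T)x^\dagger\|+2\delta\alpha_l^{-1/2}. \tag{4.5}$$

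Moreover, for $\nu>0$ and $q=\lceil\nu\rceil$,

$$t^\nu R_l(t)\le2^{q^2}\alpha_l^\nu,\qquad0\le t\le1. \tag{4.6}$$

This is immediate if $t\le\alpha_l$ or $l<q$. Otherwise, retaining the last $q$ factors of $R_l$ gives $R_l(t)\le(2^q\alpha_l/t)^q\le2^{q^2}(\alpha_l/t)^\nu$.

As long as $\|r_l\|>3\delta$, we obtain from (4.5) and (4.6) that

$$\delta<\|R_l(TT^*)y\|\le2\alpha_l^{1/2}\|x^\dagger\| . \tag{4.7}$$

This proves the bound on $l_\delta$. It also shows that every parameter used exceeds $\delta^2/(4\|x^\dagger\|^2)$. To ensure (4.2a), it suffices to take $\epsilon=\alpha_l^2\delta/(2\|r_l\|)$ in Corollary 6. Since $\|r_l\|\le3\|x^\dagger\|$ by (4.5), summing the costs of all steps gives (4.3).

Now let $x^\dagger=(T^*T)^\mu v$. At termination, $\|TR_{l_\delta}(T^*T)x^\dagger\|\le5\delta$. Hölder's inequality for the spectral measure of $T^*T$ therefore gives

$$\|R_{l_\delta}(T^*T)x^\dagger\|\le\|v\|^{1/(2\mu+1)}(5\delta)^{2\mu/(2\mu+1)} .$$

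If $l_\delta=0$, this is (4.4). Otherwise we combine the first inequality in (4.7), for $l=l_\delta-1$, with (4.6) for $\nu=\mu+1/2$. This yields

$$\alpha_{l_\delta}^{-1/2}\le c'(\mu)\,(\|v\|/\delta)^{1/(2\mu+1)},$$

and (4.4) follows from (4.5). $\square$

Estimate (4.4) is the optimal order for these source conditions [11], and the algorithm does not need to know $\mu$. The general bound for the number of conjugate gradient iterations on the normal equation grows like $\delta^{-1/(2\mu+1)}$, whereas (4.3) depends on $\delta$ only through its logarithm.

The same approach applies to an object supported in $\Omega$ whose entire blurred image is recorded, when the PSF has finite support. In that case $T^*T+\alpha I$ is the matrix in (4.1), and one adds to $x_l$ an approximation of $(T^*T+\alpha_lI)^{-1}T^*r_l$ with error at most $\alpha_l\delta/2$. The proof is unchanged.

We also note that $P=B/C_d$ is positive definite and satisfies $\|T^*PT\|<1$. This is the condition on the preconditioner in the convergence theorem for the modified linearized Bregman iteration, and it is hard to guarantee with circulant matrices; see [5, Sections 3 and 4.1].

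## 5 Examples

### 5.1 Example 1: finitely supported PSFs

This class contains motion blur along an arbitrary path, out-of-focus blur, and every PSF that is given as a measured array.

**Proposition 8** *A positive trigonometric polynomial of degree at most $m$ in each variable has width at most $m$. In particular, Theorems 5 and 7 apply to every PSF with $|\hat k|\le1$ that is supported in a cube of side $m$.*

*Proof:* Fix all variables except $\theta_i$. By the Fejér–Riesz theorem,

$$f=c\prod_{j=1}^m|1-z_je^{i\theta_i}|^2,\qquad c>0,\quad|z_j|<1 .$$

The function $\log|1-z_jz|$ is harmonic in a neighborhood of the closed unit disk. Hence $P_s^i\log f$ is obtained from $\log f$ by replacing each $z_j$ with $rz_j$, where $r=e^{-s}$. For $|z|\le1$ we have

$$|1-rz|^2-r|1-z|^2=(1-r)(1-r|z|^2)\ge0 .$$

Each factor therefore loses at most $s$ in its logarithm, which proves (3.1). $\square$

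The infinitesimal form of this argument is the classical bound for the logarithmic derivative of a polynomial without zeros in the disk, familiar from the Erdős–Lax inequality [16].

### 5.2 Example 2: Gaussian and atmospheric blur

Let $D$ be an invertible real $d\times d$ matrix, and let $1<\gamma\le2$. Sampling the PSF whose continuous transfer function is $\exp(-|D\theta|^\gamma)$ gives

$$\hat k(\theta)=c\sum_{q\in\mathbb Z^d}\exp\big(-|D(\theta+2\pi q)|^\gamma\big), \tag{5.1}$$

where we choose $c>0$ so that $\hat k\le1$. The case $\gamma=2$ is a Gaussian of arbitrary orientation. The case $\gamma=5/3$ is the usual model of long exposure atmospheric blur [3], whose tails decay only algebraically.

**Proposition 9** *For the PSF (5.1) and $0<\alpha\le1$, the symbol $f=\hat k^2+\alpha$ has width at most*

$$\frac{2\gamma}{\gamma-1}\,\|D\|\,\big(\log(2/\alpha)\big)^{1-1/\gamma}.$$

*Proof:* For vectors $u,v\in\mathbb R^d$ we have

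$$|u+v|^\gamma+|u-v|^\gamma\le2(|u|^2+|v|^2)^{\gamma/2}\le2|u|^\gamma+2|v|^\gamma.$$

With $\sigma=\|D\|$, every term $H$ of the sum (5.1) therefore satisfies

$$H(\theta)\le e^{|\sigma t|^\gamma}\big(H(\theta+t\mathbf e_i)\,H(\theta-t\mathbf e_i)\big)^{1/2}.$$

By the Cauchy–Schwarz inequality, this property is preserved under sums. It thus holds for $\hat k$, and it holds for $f$ with the factor $e^{2|\sigma t|^\gamma}$. The oscillation of $\log f$ is at most $\Lambda=\log(2/\alpha)$. Since the Poisson kernel is even, we conclude that

$$\log f-P_s^i\log f\le\frac{2s}\pi\int_0^\infty\frac{\min\{2(\sigma t)^\gamma,\Lambda\}}{t^2}\,dt=\frac{2^{1+1/\gamma}}\pi\,\frac\gamma{\gamma-1}\,\sigma\Lambda^{1-1/\gamma}\,s .$$

As $2^{1+1/\gamma}/\pi<2$, the assertion follows. $\square$

For fixed $\gamma$, Algorithm II thus costs $N+\|D\|^{2d}$ operations up to logarithmic factors, without any truncation of the PSF.

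### 5.3 Example 3: PSFs of arbitrary size

If the width is much larger than $\sqrt n$, then (4.3) is no longer nearly linear. Proposition 1 does not involve the width, however. It leads to a guarantee for every summable PSF, if we compare with estimators that ignore a thin frame of the data.

Let $K$ be the convolution with a real $k\in\ell^1(\mathbb Z^d)$, where $|\hat k|\le1$. Let $x$ be a real, centered, stationary Gaussian field with covariance operator $0\le\Sigma\le I$. We observe $y=Kx+e$ on $\Omega$, where $e$ is independent Gaussian white noise of variance $\alpha\in(0,1]$. Then $A=K\Sigma K^*+\alpha I$ satisfies (2.1). We assume that the kernels of $A$ and $\Sigma K^*$ are given.

For an integer $1\le\beta<n/4$, put

$$Q=\{2\beta+1,\dots,n-2\beta\}^d,\qquad b=(\beta,\dots,\beta),$$

so that $Q''=\Omega$. For real $\phi\in\ell^2(\mathbb Z^d)$, let $\mathcal R_Q(\phi)$ be the smallest mean square error with which $\langle x,\phi\rangle$ can be estimated by any measurable function of $y|_Q$.

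**Theorem 10** *Let $0<\varepsilon\le1$, and construct $B=B_{Q,b}$ with tolerance $\varepsilon\alpha/2$. Then the restoration $\bar x=\Sigma K^*By$ satisfies*

$$\mathbb E\,|\langle\bar x-x,\phi\rangle|^2\le(1+\varepsilon)\,\mathcal R_Q(\phi)$$

*for every real $\phi\in\ell^2(\mathbb Z^d)$. Its values on $\Omega$ can be computed in*

$$O\Big(N\,(n/\beta)^{3d}\log^{3d+1}\frac{2n}{\varepsilon\alpha}\Big)$$

*operations.*

*Proof:* The matrix $B$ is real, because complex conjugation interchanges the terms with frequencies $\theta$ and $-\theta$ in (2.4). Put $r=K\Sigma\phi$. The formula for Gaussian conditional variances gives

$$\mathcal R_Q(\phi)=\langle\Sigma\phi,\phi\rangle-\langle A_Q^{-1}r,r\rangle .$$

By (2.2) we have $A_Q^{-1}\le A^{-1}$. Since convolutions commute, this implies

$$\mathcal R_Q(\phi)\ge\alpha\langle A^{-1}\Sigma\phi,\phi\rangle\ge\frac\alpha2\langle\Sigma\phi,\phi\rangle\ge\frac\alpha2\|r\|^2 .$$

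Proposition 1 gives $0\le B\le A_\Omega^{-1}\le A^{-1}$, and hence $BAB\le B$. Using also the lower bound in (2.5), we obtain

$$\begin{aligned}
\mathbb E\,|\langle\bar x-x,\phi\rangle|^2&=\langle\Sigma\phi,\phi\rangle-2\langle Br,r\rangle+\langle BABr,r\rangle\\
&\le\langle\Sigma\phi,\phi\rangle-\langle Br,r\rangle\\
&\le\mathcal R_Q(\phi)+\frac{\varepsilon\alpha}2\|r\|^2\le(1+\varepsilon)\,\mathcal R_Q(\phi).
\end{aligned}$$

The operation count follows from Proposition 2 with $h=1$, together with one final convolution. $\square$

Taking for $\phi$ a unit vector shows that this guarantee holds for each individual pixel, including those next to the boundary.

## 6 Summary

We have constructed an FFT based preconditioner for multilevel Toeplitz matrices with positive continuous symbols of finite width. Its spectral bounds depend only on the number of levels. The width $m$ affects only the cost, which is $N+m^{2d}$ up to logarithmic factors.

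For deblurring with an unknown exterior, this gives a nonstationary iteration of optimal order. It applies to all finitely supported PSFs and to Gaussian and atmospheric blur, and its cost is nearly linear whenever the width is at most $\sqrt n$. In place of the closeness assumption (1.2) it uses condition (3.1), which we have verified for these classes. For wider PSFs, in the stationary Gaussian model, nearly linear cost suffices to match the best estimator based on a slightly cropped image, up to a factor $1+\varepsilon$.

It remains open whether the constants can be reduced enough for practical use, and whether similar bounds hold for the square matrices of reflective and antireflective boundary conditions with nonsymmetric PSFs.
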